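# Proposer Committees, Walrasian Prices and Maximal Extractable Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a block of trades that is cleared at Walrasian prices and assembled by a random committee of about $k$ of the $n$ traders. Any member can force a transaction into the block. Traders share a concave utility that is homogeneous of degree one, the number $l$ of assets is fixed, blockspace is ample, and there are no side payments. We consider the pure Nash equilibrium that extracts the most value.

With bounded wealth, the worst-case expected extractable value is $\Theta(n/k)$ for two or three assets and $11\le k\le n/8$. For $l\ge4$ it is $(l-3+o(1))\frac nk\ln\ln\frac nk$ as $n/k\to\infty$, provided $k\ge\ln^{l-2}(n/k)$.

For symmetric Cobb–Douglas traders with uniform endowments there is a threshold at $k=n^{(l-1)/(5l-1)}$. Well below it, with high probability, some equilibrium censors almost everybody and benefits every proposer. Well above it, with high probability, no equilibrium censors anybody.

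## 1 Introduction

Clearing a block at one price vector removes the value of reordering transactions, but not the value of leaving some out. Mazorra and Della Penna [1] model this by letting one agent of an exchange economy build the block. The builder is an ordinary trader, and censors in order to move the Walrasian price in her favor.

In this paper we ask what happens when $k$ randomly chosen traders share this role. One might expect a handful to be enough, since a buyer wants the sellers included and a seller wants the buyers included. This fails because censorship can make an asset so scarce that every proposer becomes a seller of it. How large must the committee be before its members' own portfolios prevent this?

We give two answers, for a shared homogeneous utility and pure equilibria without bribes or capacity limits.

- Over all economies with bounded wealth, we determine the maximal extractable value (MEV) of the committee. It vanishes per seat exactly when $k\gg\sqrt n$ for $l\le 3$, and exactly when $k\gg\sqrt{n\ln\ln n}$ for $l\ge4$.
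- For a class of Cobb–Douglas economies, we find the committee size at which censorship disappears. In the two-asset economy simulated in [1], the MEV of a growing committee *increases* like $k^{3/4}n^{1/4}$ while $k\ll n^{1/9}$. It is zero once $k\gg n^{1/9}$. Both statements hold with high probability.

Fox, Pai and Resnick [2] showed that $k$ concurrent proposers with conditional tips multiply an outside briber's cost by $k$. Later work studies protocols, fees and extraction with several proposers [3–7]. There, the incentive to include or censor comes from fees, bribes or a given extraction opportunity. Here it comes from the clearing price, which the lists themselves determine. Extraction by a single builder is studied for batch auctions in [8] and for automated market makers in [9]. We know of no earlier bound for a committee in the Walrasian model.

Our description of equilibria is the analogue of an observation of Gentzkow and Kamenica [10] on competing senders of information. Our upper bound refines the $\varepsilon$-net argument of [11], whose direct use would lose a factor $\ln k$. It also uses the standard weighted union bound of learning theory [12].

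## 2 Preliminaries

### 2.1 Walrasian equilibrium of a block

There are traders $\mathcal I=\{1,\dots,n\}$ and $l\ge2$ assets. Trader $i$ has endowment $\Delta^i\in\mathbb R^l_+$ and, as in [1], reports it truthfully. All traders share a continuous, concave, nondecreasing utility $U:\mathbb R^l_+\to\mathbb R_+$ that is homogeneous of degree one. The utility $xy$ used in [1] represents the same preferences as $\sqrt{xy}$.

A **block** is a nonempty set $B\subseteq\mathcal I$. Its supply is $X(B)=\sum_{i\in B}\Delta^i$, and we assume $U(X(B))>0$. It clears at a supergradient $p(B)$ of $U$ at $X(B)$, so that

$$p(B)\cdot x\ge U(x)\ \text{ for all }x\ge0,\qquad p(B)\cdot X(B)=U(X(B)).$$

We assume that such a vector exists, and fix one for each block. If $U$ is differentiable, it is the gradient. If $U$ is a minimum of finitely many linear forms, we take a form that attains the minimum.

Trader $i\in B$ receives the multiple of $X(B)$ that costs $p(B)\cdot\Delta^i$. This allocation is Walrasian and gives her utility $p(B)\cdot\Delta^i$.

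Let $p^\star=p(\mathcal I)$, and assume that all its coordinates are positive. The **gain** of trader $i$ at price $p$ is

$$g_i(p)=(p-p^\star)\cdot\Delta^i.$$

Since $U(x)\le p^\star\cdot x$, every block satisfies

$$\sum_{i\in B}g_i(p(B))\le0.\tag{1}$$

### 2.2 Committees and maximal extractable value

A **committee** is a set $K\subseteq\mathcal I$ of proposers, who observe all endowments. Each proposer submits a list of traders. The block is the union of $K$ and all the lists, with no limit on its size. Proposer $j$ maximizes $p(B)\cdot\Delta^j$.

**Definition 2.1.** An **equilibrium block** is the outcome of a pure Nash equilibrium of this game. We set

$$\mathrm{MEV}(K)=\max_{B\text{ equilibrium block}}\ \sum_{j\in K}g_j(p(B)),\qquad \mathrm{MEV}(\emptyset)=0.$$

For $|K|=1$ this is the problem of the informed censoring builder of [1], with the full block as the baseline.

Call $B\supseteq K$ **stable** if $p(B')\cdot\Delta^j\le p(B)\cdot\Delta^j$ for all $B'\supseteq B$ and all $j\in K$. Call it **acceptable** if $g_j(p(B))\ge0$ for all $j\in K$. Taking $B'=\mathcal I$ shows that stable blocks are acceptable.

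**Lemma 2.2.** Every equilibrium block is stable. If $|K|\ge2$, every stable block is an equilibrium block.

*Proof.* A proposer can produce any superset of $B$ by extending her list. If at least two proposers list all of $B$, supersets are the only blocks that a deviation can produce. $\square$

In particular, the full block is an equilibrium whenever $|K|\ge2$. The issue is whether the committee has a better one.

**Example.** Let $U=\sqrt{xy}$. Two proposers hold $(1,2)$ and $(2,1)$, and two other traders hold $(45,0)$ and $(0,45)$. In the full block the price is $(\frac12,\frac12)$, the proposers trade in opposite directions, and each obtains $\frac32$. If $(0,45)$ is censored, the price is $(\frac18,2)$ and they obtain $\frac{33}8$ and $\frac94$. So this smaller block is stable.

## 3 Maximal extractable value of a random committee

### 3.1 Model

We measure each asset by its value at $p^\star$, so that $p^\star=\mathbf 1$, and write $|x|=\mathbf 1\cdot x$. An economy is **normalized** if, in these units, $|\Delta^i|\le1$ for all $i$. The endowments are otherwise arbitrary.

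Each trader joins $K$ independently with probability $\rho=k/n$. Expectations in this section are over $K$ alone.

### 3.2 Worst-case bounds

**Theorem 3.1.** Let $\rho\le1/e$. In a normalized economy, let $G$ be the largest value of $\sum_{j\in K}g_j(p(B))$ over acceptable blocks. Then

$$\mathbb E[\mathrm{MEV}(K)]\le\mathbb E[G]\le\frac nk\Big((l-3)^+\ln\ln\frac nk+C_l\Big),$$

where $C_l$ depends only on $l$.

Both the iterated logarithm and its coefficient are attained.

**Theorem 3.2.**

1. For $l\ge2$ and $11\le k\le n/8$, some normalized economy has $\mathbb E[\mathrm{MEV}(K)]\ge n/(60k)$.
2. Let $l\ge4$ and $\varepsilon>0$. If $n/k$ is large enough in terms of $l$ and $\varepsilon$, and $k\ge\ln^{l-2}(n/k)$, then in some normalized economy
$$\Pr\Big[\mathrm{MEV}(K)\ge(1-\varepsilon)(l-3)\frac nk\ln\ln\frac nk\Big]\ge1-\varepsilon .$$

In both parts $U$ is piecewise linear.

**Observation.** By (1), the committee's gain is paid by traders who lose at the block price, and none of them can be a proposer. A fixed group that the committee misses has size about $n/k$. The committee does better by choosing among many groups.

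Of the $l$ price coordinates, one is constrained by the victims' losses and one by the committee's revenue. Varying a third produces only nested groups. Each of the other $l-3$ has about $\ln(n/k)$ relevant scales, and the logarithm of the number of choices is the factor in the theorems.

**Corollary 3.3.** Fix $l$ and let $n\to\infty$ with $11\le k\le n/8$. The value per seat, $\mathbb E[\mathrm{MEV}(K)]/k$, tends to zero uniformly over normalized economies if and only if

$$k/\sqrt n\to\infty\quad(l=2,3),\qquad\qquad k/\sqrt{n\ln\ln n}\to\infty\quad(l\ge4).$$

*Proof.* Sufficiency is Theorem 3.1. For necessity, use Theorem 3.2(1) when $l\le3$ or $k\le n^{1/3}$. Use Theorem 3.2(2) when $l\ge4$ and $n^{1/3}<k=O(\sqrt{n\ln\ln n})$. $\square$

### 3.3 Tips

Suppose now that each transaction carries a tip of $\tau>0$ units of utility. The tip is paid outside the batch and is divided equally among the proposers who list the transaction. Let $f$ be the largest fraction of traders censored in a pure equilibrium, with $f=1$ if $K=\emptyset$.

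**Proposition 3.4.** In a normalized economy with $\rho\le 1/e$,

$$\mathbb E[f]\le\frac{2\big((l-3)^+\ln\ln(n/k)+C_l\big)}{\tau k^2}+e^{-k/8}.$$

Conversely, if $11\le k\le n/8$ and $\tau\le3/(16k^2)$, some normalized economy has $\Pr[f\ge1/2]\ge1/5$.

Thus, for two or three assets, the tip needed to deter mass censorship by the committee has order $1/k^2$. One factor of $k$ comes from the number of available victims, and the other from dividing the proceeds.

## 4 Maximal extractable value in a Cobb–Douglas economy

We now fix $l\ge2$ and take $U(x)=(x_1\cdots x_l)^{1/l}$. Endowments are independent draws from a fixed density on $[0,1]^l$ that lies between two positive constants. The committee is a set of exactly $k=k(n)\ge2$ traders, chosen independently of the endowments. There are no tips, and we keep the original units.

**Theorem 4.1.** Let $\gamma=\dfrac{l-1}{5l-1}$. The following hold with probability tending to one as $n\to\infty$.

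1. If $k/n^\gamma\to\infty$, the full block is the only equilibrium block. In particular, $\mathrm{MEV}(K)=0$.
2. If $k/n^\gamma\to0$, there is an equilibrium block of size $\Theta(\sqrt{nk})$. In it, the smallest utility of a proposer tends to infinity, whereas in the full block all utilities are bounded.
3. If $k/n^\gamma\to0$ and $k\to\infty$, then
$$\mathrm{MEV}(K)=\Theta\big(k\,(n/k)^{(l-1)/(2l)}\big).$$
No block containing $K$, stable or not, gives the committee a total gain of larger order.

Below the threshold, then, the committee extracts within a constant factor of what it could extract with side payments. The social cost is large. The block in part 2 realizes gains from trade of at most $O(\sqrt{nk})$. The full block realizes $\Theta(n)$, by the law of large numbers and the strict Jensen inequality.

**Example.** Take $U=\sqrt{xy}$ and uniform endowments on $[0,1]^2$. The committee makes $x$ scarce by admitting only traders who hold very little of it. The price of $x$ rises to order $(n/k)^{1/4}$.

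The proposer with the least $x$ holds about $1/k$ of it. She could instead add enough traders to make $y$ scarce, which would raise the price of $y$ to order $(n/k)^{1/8}$. She stays in the cartel when $(n/k)^{1/4}/k\gg(n/k)^{1/8}$, that is, when $k\ll n^{1/9}$.

## 5 Future Work

We have treated only pure equilibria with complete information. Mixed equilibria, heterogeneous preferences and limits on the length of each list remain open. So does the probability that a cartel exists when $k$ is a constant multiple of $n^\gamma$. It would also be natural to add a constant function market maker to the batch. Its reserves cannot be censored, so they should reduce the committee size that is needed.

## A Appendix

Positive constants $c,C$ may change from line to line. They depend only on $l$ and, in the proof of Theorem 4.1, on the density.

### Proof of Theorem 3.1

The first inequality follows from Lemma 2.2. For the second, put $D=1+(l-3)^+\ln\ln(1/\rho)$. If $K=\emptyset$ then $G=0$. Otherwise let $p$ be the price of an acceptable block that attains $G$. Acceptability and (1) give

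$$g_j(p)\ge0\ \text{ and }\ p\cdot\Delta^j\le1+G\quad(j\in K),\qquad\qquad G\le\sum_{i\in\mathcal I}g_i(p)^-.\tag{2}$$

Here $g^-=\max(-g,0)$. Each $g_i(p)^-$ is at most $1$, because $p\ge0$.

**Step 1: revealing the largest holdings.** For each asset $a$, list the traders in decreasing order of $\Delta^i_a$, with ties in a fixed order. Reveal their membership in $K$ until a proposer is found or the list ends. Let $J$ be the set of traders revealed in these $l$ scans, and let $W=\mathcal I\setminus J$. Then $\mathbb E|J|\le l/\rho$.

Condition on the scans, which determine whether $K$ is empty, and suppose it is not. Memberships in $W$ remain independent with probability $\rho$. The numbers $M_a=\max_{j\in K}\Delta^j_a$ are now fixed, and $\Delta^i_a\le M_a$ for all $i\in W$. An asset with $M_a=0$ is held by nobody in $K\cup W$. We discard such assets, which only shrinks the families counted below.

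Let $Y_a=X(K)_a$, let $\mu_a$ be its conditional mean, and set

$$\Lambda=\max_a\max\{Y_a/\mu_a,\ \mu_a/Y_a\}.$$

We claim that $\mathbb E\Lambda\le3l$. Write $Y_a=y+Z$, where $y\ge M_a$ is the contribution of $J$ and $Z$ is that of $W$. Let $Z_{-i}$ be $Z$ without the contribution of $i$. Then

$$1\ge\Pr[Z>0]=\sum_{i\in W:\,\Delta^i_a>0}\rho\,\Delta^i_a\,\mathbb E\frac1{\Delta^i_a+Z_{-i}}\ \ge\ \mathbb E[Z]\;\mathbb E\frac1{Y_a}.$$

Hence $\mathbb E[\mu_a/Y_a]\le2$. Also $\mathbb E[Y_a/\mu_a]=1$, and the claim follows by summing over $a$.

**Step 2: chains of possible victims.** For $\hat p\in\mathbb R^l_+$, let

$$S(\hat p)=\{i\in W:\hat p\cdot\Delta^i<|\Delta^i|\}.$$

If all but at most one coordinate of $\hat p$ are fixed, the resulting sets are nested. We call such a family a *chain*.

For integers $m,h\ge1$, put $s=2^{-m}$ and $\eta=s/(2l)$. Let $\mathcal F_{m,h}$ consist of all chains obtained as follows.

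- Choose an asset $a_1$, and fix $\hat p_{a_1}$ in the *additive grid* $\eta\mathbb Z\cap[0,2]$.
- Choose a second asset $a_2$. Fix $\hat p_{a_2}$ either in the additive grid or in the *relative grid*
$$\{1+r(1+\eta)^u:\ u\in\mathbb Z,\ \eta/h^2\le(1+\eta)^u\le2h^2\},\qquad r=\frac{D/\rho+\mu_{a_1}}{\mu_{a_2}}.$$
- If there is a third asset, choose one and leave its price free.
- Fix each remaining $\hat p_a$ in the *geometric grid*
$$\{\eta(1+\eta)^u/M_a:\ u\in\mathbb Z_{\ge0},\ \eta(1+\eta)^u\le2(1+hD/\rho)\}.$$

These families depend only on the scans. The additive and relative grids have at most $Ch/\eta^2$ points. Each geometric grid has at most $Ch\ln(1/\rho)/\eta^2$ points, and at most $(l-3)^+$ of them are used. Therefore

$$\ln|\mathcal F_{m,h}|\le D+C(m+\ln h).\tag{3}$$

For a chain $\mathcal C$, let $Z_{\mathcal C}$ be the largest size of a member disjoint from $K$, or $0$ if there is none. If $Z_{\mathcal C}\ge z>0$, then the smallest member of size at least $z$ is disjoint from $K$. So $\Pr[Z_{\mathcal C}\ge z]\le e^{-\rho z}$. Define

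$$\Xi=\sup_{m,\,h,\,\mathcal C\in\mathcal F_{m,h}}\Big(\rho Z_{\mathcal C}-\ln\big(2^mh(h+1)|\mathcal F_{m,h}|\big)\Big)^+.$$

A union bound gives $\Pr[\Xi>t]\le e^{-t}$, so $\mathbb E\,\Xi\le1$.

**Step 3: rounding the price.** Suppose that $H:=\rho G/D\ge1$, and take $h=\lceil\max(H,\Lambda)\rceil\le2H\Lambda$. Let

$$V_m=\{i\in W:g_i(p)<-s\}.$$

We show that $|V_m|\le Z_{\mathcal C}$ for some $\mathcal C\in\mathcal F_{m,h}$. We may assume $V_m\neq\emptyset$, so at least one price is below $1$.

If two prices are below $1$, call these assets $a_1,a_2$ and round both prices up in the additive grid.

Otherwise exactly one asset $a_1$ has price below $1$. We round its price up in the additive grid. Since $V_m\ne\emptyset$, we have $1-p_{a_1}>s$. In the identity

$$\sum_{a\ne a_1}(p_a-1)Y_a=G+(1-p_{a_1})Y_{a_1},$$

all terms are nonnegative. Let $a_2$ index the largest term on the left. Then

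$$\frac sl(G+Y_{a_1})\le(p_{a_2}-1)Y_{a_2}\le G+Y_{a_1}.$$

The quantities $G,Y_{a_1},Y_{a_2}$ are within a factor $h$ of $D/\rho,\mu_{a_1},\mu_{a_2}$, respectively. Hence $(p_{a_2}-1)/r\in[\eta/h^2,h^2]$, and $p_{a_2}$ can be rounded up in the relative grid.

In both cases, leave one further price unchanged if there is one. Round all the others up in their geometric grids. This is possible because (2) gives $p_aM_a\le1+G\le1+hD/\rho$.

Call the resulting vector $\hat p$. Since $\hat p\ge p$, every trader in $S(\hat p)$ has $g_i(p)<0$. By (2), $S(\hat p)$ is disjoint from $K$.

For $i\in V_m$, the numbers $\Delta^i_a$, $p_a\Delta^i_a$ and $\Delta^i_a/M_a$ are all at most $1$. The three kinds of rounding raise $p_a$ by at most $\eta$, $\eta p_a$ and $\eta p_a+\eta/M_a$, respectively. Thus

$$\hat p\cdot\Delta^i\le p\cdot\Delta^i+2l\eta<|\Delta^i|.$$

So $V_m\subseteq S(\hat p)$, as required. By (3),

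$$\rho|V_m|\le D+C(m+\ln H+\ln\Lambda)+\Xi.$$

**Step 4: summing the losses.** For $0\le x\le1$ we have $x\le\sum_{m\ge1}2^{-m}\mathbf 1\{x>2^{-m}\}$. Applying this to the losses in (2) gives

$$DH=\rho G\le\rho|J|+\sum_{m\ge1}2^{-m}\rho|V_m|\le\rho|J|+D+C(1+\ln H+\ln\Lambda)+\Xi.$$

Since $D,H\ge1$, we have $C\ln H\le D(H-1)/2+C'$ for a constant $C'$. Therefore

$$\rho G-D\le2\rho|J|+2\Xi+C(1+\ln\Lambda).$$

This also holds when $H<1$, because the left side is then negative. Taking expectations gives $\rho\,\mathbb EG\le D+C$. $\square$

### Proof of Theorem 3.2

**Part 1.** Let $m=\lfloor1/\rho\rfloor$ traders hold one unit of asset 1, and let the other $N=n-m$ hold one unit of asset 2. Note that $\rho N\ge k-1\ge10$. Put

$$b_0=\lceil2\rho N\rceil<N,\qquad w=\frac{3m}{4(b_0+1/2)}\ge\frac{3n}{16k^2},\qquad p^0=(\tfrac14,\,1+w,\,1,\dots,1),$$

and let $U(x)=\min\{|x|,\ p^0\cdot x\}$.

Consider a block made of the whole first group and $b$ holders of asset 2. It satisfies $(p^0-\mathbf 1)\cdot X=w(b-b_0-\frac12)$. So its price is $p^0$ if $b\le b_0$ and $\mathbf 1$ otherwise. In particular, $p^\star=\mathbf 1$.

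The committee misses the first group with probability at least $(7/8)^8>1/3$. Independently, by Chebyshev's inequality, it contains between $\rho N/2$ and $2\rho N$ holders of asset 2 with probability at least $3/5$.

When both events occur, let $B$ consist of the first group and $b_0$ holders of asset 2, including all of $K$. Each proposer gains $w$ in $B$, and gains $0$ in every proper superset. So $B$ is stable, and $\mathrm{MEV}(K)\ge w\rho N/2\ge n/(12k)$. This happens with probability at least $1/5$.

**Part 2.** We may assume $\varepsilon<1/10$, and we prove the bound with $6\varepsilon$ in place of $\varepsilon$. Limits are taken as $\rho\to0$ with $l,\varepsilon$ fixed. Set

$$L=\ln(1/\rho),\qquad d=l-2,\qquad R=3d/\varepsilon,\qquad A=\Big\lfloor\frac L{2d\ln R}\Big\rfloor.$$

A *type* is a vector $\alpha\in\mathbb Z^d$ with $1\le\alpha_1,\dots,\alpha_{d-1}\le A$ and $\sum_a\alpha_a=dA$. There are $Q=A^{l-3}$ types, and $\ln Q=(l-3)\ln L-O(1)$.

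For each type, create $m=\lceil(1-\varepsilon)\rho^{-1}\ln Q\rceil$ traders with endowment

$$\Big(1-\varepsilon,\ 0,\ \tfrac\varepsilon dR^{-\alpha_1},\ \dots,\ \tfrac\varepsilon dR^{-\alpha_d}\Big).$$

Their wealth lies in $[1-\varepsilon,1]$. The hypothesis $k\ge L^{l-2}$ gives $Qm=o(n)$. The remaining $N=n-Qm$ traders hold one unit of asset 2. Define

$$w=\frac{(1-4\varepsilon)m}{\rho N},\qquad p^\alpha=(\varepsilon,\ 1+w,\ R^{\alpha_1},\dots,R^{\alpha_d}),\qquad U(x)=\min\Big\{|x|,\ \min_\alpha p^\alpha\cdot x\Big\}.$$

The quantity $(p^\alpha-\mathbf 1)\cdot\Delta^i$ takes the following values.

- For a holder of asset 2, it equals $w>0$.
- For type $\alpha$, it lies in $[-1,-(1-3\varepsilon)]$, since the endowment costs at most $2\varepsilon$.
- For a type $\beta\ne\alpha$, it lies in $[2,\rho^{-1/2}]$. Some coordinate has $\alpha_a\ge\beta_a+1$, and that asset alone is worth at least $3$. The upper bound follows from $R^{dA}\le\rho^{-1/2}$.

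Consequently, if a block $B'$ contains all traders of type $\alpha$, then

$$(p^\beta-\mathbf 1)\cdot X(B')\ge2m-m>0\qquad\text{for all }\beta\ne\alpha.\tag{4}$$

Its price is therefore $p^\alpha$ or $\mathbf 1$. Applying this to two different types shows that $p^\star=\mathbf 1$.

With probability tending to one, three events occur.

- Some type $\alpha$ has no proposer. Indeed, types are missed independently, and $Q(1-\rho)^m=(1+o(1))Q^\varepsilon\to\infty$.
- The committee contains $(1+o(1))\rho N$ holders of asset 2.
- It contains at most $2\rho Qm=O(L^{l-2})$ other traders.

The last two follow from Chebyshev's inequality. On these events, every proposer has positive gain at $p^\alpha$, and their total gain is

$$(1+o(1))\,w\rho N+O(\rho^{-1/2}L^{l-2})=(1-4\varepsilon+o(1))\,m.$$

Let $B$ consist of $K$ and all traders of type $\alpha$. Then $(p^\alpha-\mathbf 1)\cdot X(B)\le(-\varepsilon+o(1))m<0$, so (4) gives $p(B)=p^\alpha$. Every superset has price $p^\alpha$ or $\mathbf 1$, so $B$ is stable. Finally, for small $\rho$,

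$$\mathrm{MEV}(K)\ge(1-4\varepsilon+o(1))\,m\ge(1-6\varepsilon)(l-3)\rho^{-1}\ln L.\qquad\square$$

### Proof of Proposition 3.4

A proposer can add all the censored transactions. She then keeps her previous tips, earns a further $\tau(n-|B|)$, and trades at $p^\star$. In equilibrium, therefore,

$$g_j(p(B))\ge\tau(n-|B|)\qquad\text{for every }j\in K.$$

So $B$ is acceptable, and $\tau|K|nf\le G$. The first claim follows from Theorem 3.1 and the Chernoff bound $\Pr[|K|<k/2]\le e^{-k/8}$.

For the converse, take the economy, the event and the block $B$ from the proof of Theorem 3.2(1). Let every proposer list all of $B$. Dropping a transaction only forfeits tips. Adding any transactions costs $w\ge3n/(16k^2)$ and earns at most $\tau n\le w$. This profile is therefore an equilibrium, and $|B|\le n/k+2k+1<n/2$. $\square$

### Proof of Theorem 4.1

Put $\theta=(l-1)/l$, so that $\gamma=\theta/(4+\theta)$. For a block of size $b$ and supply $X$, write $q_a=U(X)/X_a$. The price is $q/l$, and we drop the factor $1/l$ from payoffs. Since every $X_a\le b$,

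$$\prod_aq_a=1,\qquad q_a=\prod_{a'\ne a}(X_{a'}/X_a)^{1/l}\le(b/X_a)^\theta.\tag{5}$$

**Properties of the sample.** Chernoff bounds, a union bound over dyadic parameters, and monotonicity give the following with probability tending to one.

- Every box $\prod_a[0,s_a]$ contains at most $C(n\prod_as_a+\ln n)$ endowments.
- For every asset $a$ and every $s\in[n^{-1/2},1]$, the set
$$S_a(s)=\{i:\Delta^i_a\le s,\ \Delta^i_{a'}\ge\tfrac12\text{ for all }a'\ne a\}$$
has between $cns$ and $Cns$ elements.

By Markov's inequality, at least half of any block lies in the box with $s_a=2lX_a/b$. Hence every block with $b\ge C\ln n$ satisfies

$$\prod_a\frac{X_a}b\ge c\,\frac bn,\qquad\text{and so}\qquad X_a\ge c\,\frac{b^2}n\ \text{ for all }a.\tag{6}$$

If $k\to\infty$, then also $X(K)_a\ge ck$ for all $a$, with probability tending to one. In that case every block containing $K$ satisfies

$$X_a\ge c\max\{k,\ b^2/n\}.\tag{7}$$

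For $b<C\ln n$ the second term in the maximum is irrelevant.

**Part 1.** Choose $\omega\to\infty$ with $\omega(n/k)^{\theta/4}/k\to0$, which is possible because $k/n^\gamma\to\infty$. Fix a small constant $\delta>0$, specified below. With probability tending to one, the committee contains, for each asset $a$:

- a proposer with $\Delta_a\le\omega/k$ and all other holdings at least $\frac12$;
- a proposer with $\Delta_a\ge\frac12$ and all other holdings at most $\delta$.

Let $B$ be a stable block and put $\beta=b/n$. Since $b\ge k\gg\ln n$, (6) applies. Label the assets so that $q_1\ge q_2\ge\dots\ge q_l$.

*Small blocks.* By (7), $X_1\ge ck^{1/4}(b^2/n)^{3/4}$. Then (5) gives

$$q_1\le C\beta^{-\theta/2}(n/k)^{\theta/4}.$$

Let $t_a=X_a/b\le1$ and $\Gamma=(\prod_at_a)^{1/l}$. We have $q_2^2\le q_1q_2=\Gamma^2/(t_1t_2)\le\Gamma^{2-l}$. Then (6) gives

$$q_2\le C\beta^{-\theta/2}\beta^{1/(2l)}.$$

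Take a proposer of the first kind for asset 1. Her payoff is at most

$$q_1\omega/k+(l-1)q_2\le\beta^{-\theta/2}\big(o(1)+C\beta^{1/(2l)}\big).$$

Suppose she adds $S_2(\sqrt\beta)$. The new supply has $X_2'\le Cb$, and $X_a'\ge cn\sqrt\beta$ for $a\ne2$. By (5), $q_2'\ge c\beta^{-\theta/2}$. She holds at least $\frac12$ of asset 2, so her new payoff is at least $c\beta^{-\theta/2}$. For large $n$, stability therefore forces $\beta\ge\beta_0$, where $\beta_0>0$ is a constant that does not depend on $\delta$.

*Large blocks.* Since $\beta\ge\beta_0$, (6) puts all the $q_a$ in an interval $[\kappa,1/\kappa]$, where $\kappa>0$ is a constant that does not depend on $\delta$. Take $\delta=\kappa^2/(4l^2)$.

Suppose some trader $i$ is not in $B$. Almost surely, no endowment is parallel to the supply of a block that excludes it. So adding $i$ changes $q$ to some $q'\ne q$.

Let $v_a=\ln(q_a'/q_a)$. By (5), $\sum_av_a=0$. Hence $\bar v=\max_av_a$ is positive, and every $v_a\ge-(l-1)\bar v$. Take a proposer $j$ of the second kind for an asset that attains $\bar v$. Using $e^v-1\ge v$,

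$$(q'-q)\cdot\Delta^j\ge\sum_aq_av_a\Delta^j_a\ge\bar v\Big(\frac\kappa2-\frac{(l-1)^2\delta}\kappa\Big)>0.$$

This contradicts stability, so $B=\mathcal I$.

**Part 2.** Let $T=C_0\sqrt{k/n}$, where $C_0\ge4$ is a large constant. Note that $T\to0$. Put $V(X)=(X_2\cdots X_l)^{1/(l-1)}$, so that

$$U=X_1^{1/l}V^\theta,\qquad q_1=(V/X_1)^\theta.$$

Among the blocks containing $K$, choose $B$ to maximize $TV(X)-X_1$. Let $F$ be the maximum.

*Size and prices of $B$.* Testing the block $K\cup S_1(T/4)$ gives

$$F\ge|S_1(T/4)|\,T/4-k\ge cnT^2,$$

once $C_0$ is large enough. We fix $C_0$ from now on.

It follows that $b\ge V\ge F/T\ge cnT$, so (6) applies to $B$ and its supersets. Then $cb^2/n\le X_1\le TV\le Tb$, which gives $b\le CnT$. The supplies $X_2,\dots,X_l$ are at most $b$ and have geometric mean $V$. We conclude that

$$b\asymp V\asymp nT,\qquad X_1\asymp nT^2,\qquad X_a\asymp nT\quad(a\ge2).$$

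Hence $q_1\asymp T^{-\theta}$, and $q_a\asymp Tq_1$ for $a\ge2$. Also $\varphi:=F/(TV)$ lies in $[c,1]$.

*The proposers' holdings.* Since $k/n^\gamma\to0$, we have $kT^{\theta/2}\to0$. Choose $\omega\to\infty$ with $\omega kT^{\theta/2}\to0$. By a union bound, with probability tending to one,

$$\Delta^j_1\ge\omega T^{\theta/2}\qquad\text{for all }j\in K.\tag{8}$$

*Stability.* Let $B'\supseteq B$, mark its quantities with primes, and put $\lambda=X_1'/X_1\ge1$. Maximality of $B$ gives $TV'\le F+X_1'$. Since $X_1=(1-\varphi)TV$, this reads

$$V'/V\le\varphi+(1-\varphi)\lambda\le\lambda.$$

Therefore

$$\frac{q_1'}{q_1}\le\Big(1-\varphi\big(1-\tfrac1\lambda\big)\Big)^\theta\le1-\theta\varphi\big(1-\tfrac1\lambda\big),\qquad\frac{q_a'}{q_a}\le\frac{U(X')}{U(X)}\le\lambda\quad(a\ge2).$$

If $\lambda\le2$, the change in the payoff of proposer $j$ is at most

$$(\lambda-1)\,q_1\big(-c\Delta^j_1+CT\big).$$

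For large $n$ this is nonpositive, by (8) and $T\le T^{\theta/2}$.

If $\lambda>2$, then for $a\ge2$ we have $X_a'\ge c\max\{nT,\ b'^2/n\}\ge cb'\sqrt T$. By (5), $q_a'\le CT^{-\theta/2}$. The change in her payoff is at most

$$-cT^{-\theta}\Delta^j_1+CT^{-\theta/2}.$$

For large $n$ this is negative, again by (8).

So $B$ is stable, and by Lemma 2.2 it is an equilibrium block. Its size has order $nT\asymp\sqrt{nk}$. Every proposer obtains at least $c\omega T^{-\theta/2}$, which tends to infinity. In the full block, (5) and (6) bound all prices, and hence all utilities, by a constant.

**Part 3.** In the block just constructed, the committee's total utility is at least $cq_1X(K)_1\ge ck(n/k)^{\theta/2}$. In the full block it is $O(k)$. This proves the lower bound.

For any block containing $K$, (7) gives $X_a\ge cb\sqrt{k/n}$. By (5), every price is then at most $C(n/k)^{\theta/2}$. The committee's total utility is therefore at most $Ck(n/k)^{\theta/2}$, and $\theta/2=(l-1)/(2l)$. $\square$
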